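# WHEN JUSTIFYING ASSIGNMENTS ARE NEEDED, AND WHEN THEY ARE ENOUGH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an algorithm that learns with membership queries and justifying assignments can be converted into one that uses membership queries alone. For classes closed under projections and permutations of the variables, the only obstacle is a large family of terms or clauses on a common set of variables. In its absence, a generic randomized transformation preserves polynomial time. The proof rests on a sharp isolation inequality for the Boolean cube. We also show that a projection closed class can be learned from justifying assignments and polynomially many membership queries if and only if it has checking tests of polynomial size. The query bound is quadratic in the size of the tests, and this exponent is optimal.

**Key words.** justifying assignments, membership queries, transformations, checking tests, Lubell function

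**Subject classifications.** 68Q32, 05D05

## 1. Introduction

A justifying assignment for a variable is an input at which the target function is sensitive to that variable. One such assignment for each relevant variable can be worth exponentially many membership queries. Without them, a learner needs about $2^n$ queries to identify a conjunction of literals. With them, it can identify read-once formulas over any finite basis in polynomial time (Bshouty *et al.* 1995).

Bshouty, Hancock, Hellerstein and Karpinski (1994) placed this model, MJ, between the membership query model M and the membership and equivalence query model ME. Building on Angluin *et al.* (1993), they gave a transformation MJ→ME for projection closed classes, and they showed that it has no converse. They also showed how to do without justifying assignments when the target is monotone, and noted that for certain other classes random queries will produce them. These results suggest a question that seems not to have been asked: exactly which classes need justifying assignments, and for exactly which classes are they enough?

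In the first part of this paper we show that the conjunctions mentioned above are the only reason for needing them. Let $\tau(C)$ be the largest number of terms, or of clauses, that the class $C$ contains on a single set of variables. Any membership query algorithm needs $\Omega(\tau(C))$ queries. For classes closed under projections and permutations, we give a randomized transformation MJ→M whose overhead is linear in $\tau(C)$ and polynomial in $n$. Thus, if such a class is learnable in polynomial time with justifying assignments, then it is learnable in randomized polynomial time without them, unless no polynomial number of queries suffices. Monotone classes have $\tau(C)=1$.

For classes defined independently of the number of variables, the transformation can be made deterministic, and we obtain a dichotomy between polynomial time and $\Omega(2^n/\sqrt n)$ queries. Without permutation closure, a quasi-polynomial version holds and the polynomial version is false.

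The main new tool is an inequality valid for every Boolean function. Choose a Hamming weight uniformly, and then choose an assignment of that weight uniformly. We prove that every satisfiable function has a projection that is a single term and whose number of rearrangements accounts for the rarity of the function's satisfying assignments. Earlier query sets were designed for particular classes, such as sparse polynomials (Roth and Benedek 1991), restricted read-once formulas (Goldman *et al.* 1993) and halfspaces with small weights (Abasi *et al.* 2014). Our inequality shows that, up to polynomial overhead, a single distribution serves every projection and permutation closed class that can be learned non-adaptively.

In the second part we characterize the model MJ itself. A *checking test* for $f$ distinguishes $f$ from the other members of the class that depend on no additional variables. Such tests have been constructed for read-once functions (Voronenko 2002, Chistikov 2012), and have been used to simulate the equivalence queries of an existing learner (Chistikov and Voronenko 2010). We prove that, in every projection closed class, short checking tests by themselves yield a learner. Tests of size $q$ give an algorithm that uses justifying assignments and $O(n^2q^2)$ membership queries, and the exponent of $q$ cannot be lowered. This part concerns the number of queries, not running time.

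The closest earlier result is due to Hellerstein *et al.* (1996). They showed that a projection closed class is learnable with polynomially many membership queries if and only if it has polynomial teaching dimension, in the sense of Goldman and Kearns (1995). That theorem does not reach the classes for which justifying assignments were introduced. For example, read-once formulas over (AND, OR, NOT) have teaching dimension $2^n$. We bridge the gap with a covering lemma for subcubes.

## 2. Basic Definitions

Let $V_n=\{X_1,\ldots,X_n\}$. For an assignment $A$, let $|A|$ be its number of ones, and let $A_{\neg X}$ be $A$ with the value of $X$ flipped. The assignment $A$ is *justifying* for $X$ in $f$ if $f(A)\ne f(A_{\neg X})$. The set of variables that have a justifying assignment is $Rel(f)$.

We identify a partial assignment $P$ with the *subcube* of assignments extending it, and write $free(P)$ for the set of variables it leaves unassigned. The assignment $P/A$ agrees with $A$ on $free(P)$ and with $P$ elsewhere. The *projection* $f_P$ is the function on $V_n$ given by $f_P(A)=f(P/A)$.

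A *class* $C$ is a nonempty set of Boolean functions on $V_n$. Asymptotic statements refer to a sequence of classes, one for each $n$. A class is *projection closed* if it contains all projections of its members. It is *permutation closed* if it is invariant under permutations of $V_n$.

A *term on* $S\subseteq V_n$ is a conjunction with exactly one literal for each variable of $S$. A *clause on* $S$ is the negation of a term on $S$. The constants $1$ and $0$ are the term and the clause on $\emptyset$. A term or clause has *type* $(k,l)$ if it has $k$ negated and $l$ unnegated variables. We define $\tau(C)$ to be the maximum, over all $S$, of the number of terms on $S$ in $C$ and of the number of clauses on $S$ in $C$.

**2.1. Identification and checking tests.** A *set of justifying assignments* for $f$ consists of one pair $(X,A)$ for each $X\in Rel(f)$, where $A$ is justifying for $X$. An algorithm that uses justifying assignments receives such a set for the target, and must identify the target whichever set it receives. Algorithms are deterministic unless stated otherwise. We write $MJ(C)$ and $M(C)$ for the least worst-case number of membership queries needed to identify $C$ with and without justifying assignments.

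A *checking test* for $f\in C$ is a set $T$ of assignments such that $f$ is the only $g\in C$ that agrees with $f$ on $T$ and has $Rel(g)\subseteq Rel(f)$. Let $ct(C)$ be the least $q$ such that every member of $C$ has a checking test of size at most $q$. The following observation is implicit in Chistikov (2012).

**Lemma 2.1.** *Suppose an algorithm identifies $C$ using membership queries and justifying assignments. Run it on $f\in C$ with a set $J$ of justifying assignments. Its queries, together with $A$ and $A_{\neg X}$ for all $(X,A)\in J$, form a checking test for $f$. In particular, $ct(C)\le MJ(C)+2n$.*

**Proof.** Suppose $g\in C$ agrees with $f$ on these assignments and $Rel(g)\subseteq Rel(f)$. Then $J$ is a set of justifying assignments for $g$ too. The algorithm behaves identically on the two targets, so $g=f$. □

## 3. Learning Without Justifying Assignments

We begin with the lower bound and the isolation inequality. We then describe the transformation and analyze it. The last two subsections run the same transformation with deterministic sets of queries.

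**3.1. Terms as an obstacle.** This is the standard argument for disjoint concepts (Angluin 1988).

**Lemma 3.1.** *A randomized algorithm that identifies each member of $C$ with probability at least $p$, using membership queries alone, makes at least $p\,\tau(C)-1$ queries in the worst case.*

**Proof.** By symmetry, suppose $C$ contains $\tau(C)$ terms on one set. Their sets of satisfying assignments are disjoint. Fix the random choices of an algorithm that makes at most $q$ queries, and consider the run in which every answer is $0$. At most $q$ of the terms are satisfied by a query of this run. All the others produce this same run, so at most one of them is identified. The success probability on a uniformly chosen term is therefore at most $(q+1)/\tau(C)$. □

**3.2. An isolation inequality.** For $Z\subseteq\{0,1\}^n$, let
$$\lambda(Z)=\sum_{A\in Z}\binom{n}{|A|}^{-1}.$$
This is the quantity that Lubell (1966) bounded from above for antichains. We bound it from below for arbitrary sets. The *level distribution* picks $w\in\{0,\ldots,n\}$ uniformly and then picks a uniform assignment with $w$ ones. It gives $Z$ probability $\lambda(Z)/(n+1)$.

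**Lemma 3.2.** *Let $g$ be any Boolean function whose set $Z$ of satisfying assignments is nonempty. Then some projection of $g$ is a term whose type $(k,l)$ satisfies*
$$\lambda(Z)\ \ge\ \binom{k+l}{k}^{-1}.$$

**Proof.** We use induction on $n$. If $|Z|=1$, then $g$ is itself a term and equality holds. Suppose $|Z|\ge2$. For a variable $X$ and a bit $b$, let $Z_{X,b}\subseteq\{0,1\}^{n-1}$ consist of the members of $Z$ with $X=b$, with the coordinate $X$ deleted. It suffices to find a nonempty $Z_{X,b}$ with $\lambda(Z_{X,b})\le\lambda(Z)$, where the left side is computed in dimension $n-1$.

Suppose $s_0$ variables are $0$ throughout $Z$ and $s_1$ variables are $1$ throughout $Z$. Put $s=s_0+s_1$, and call the other $m=n-s\ge1$ variables *split*. Choose a split variable $X$ uniformly. Independently, let $b=1$ with probability $p$, where $p=s_1/s$ if $s>0$ and $p=1/2$ otherwise. Since $X$ is split, $Z_{X,b}$ is always nonempty. We show that the expectation of $\lambda(Z_{X,b})$ is at most $\lambda(Z)$.

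Fix $A\in Z$, with $u_0$ zeros and $u_1$ ones among the split variables. With probability $pu_1/m$ we have $A(X)=b=1$, and the contribution of $A$ is multiplied by
$$\binom{n}{|A|}\Big/\binom{n-1}{|A|-1}=\frac{n}{u_1+s_1}.$$
With probability $(1-p)u_0/m$ we have $A(X)=b=0$, and the contribution is multiplied by $n/(u_0+s_0)$. In all other cases $A$ contributes nothing. The expected multiplier is thus
$$\mu=\frac nm\left(p\,\frac{u_1}{u_1+s_1}+(1-p)\,\frac{u_0}{u_0+s_0}\right),$$
where a fraction with numerator $0$ is read as $0$.

If $s=0$, then $m=n$ and $\mu\le1$. Suppose $s>0$. For $x,y\ge0$ and real $\theta$,
$$\frac{xy}{x+y}\le\theta^2x+(1-\theta)^2y,$$
since the difference is $(\theta x-(1-\theta)y)^2/(x+y)$. Apply this to $(u_1,s_1)$ and to $(u_0,s_0)$ with $\theta=s/n$, so that $1-\theta=m/n$. We get
$$\mu=\frac n{ms}\left(\frac{u_1s_1}{u_1+s_1}+\frac{u_0s_0}{u_0+s_0}\right)\le\frac n{ms}\cdot\frac{s^2m+m^2s}{n^2}=1.$$
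Summing over $A\in Z$ completes the proof. □

Equality holds when $Z$ is a single point, and also when $Z$ is a full level of the cube.

**Corollary 3.3.** *Let $C$ be projection and permutation closed. Under the level distribution, every nonconstant $g\in C$ takes each value with probability at least $1/((n+1)\tau(C))$.*

**Proof.** The term given by Lemma 3.2 lies in $C$. So do all $\binom{k+l}k$ terms of its type on the same variables, and hence $\binom{k+l}{k}\le\tau(C)$. For the value $0$, apply the lemma to $\neg g$ and count clauses. □

We note a second consequence. An *identification set* for $C$ is a set of assignments on which no two members of $C$ agree. It is the query set of a non-adaptive learner.

**Corollary 3.4.** *Suppose a projection and permutation closed class has an identification set of size $q$. Then $\lceil(n+1)q(2q+\ln(1/\delta))\rceil$ independent samples from the level distribution form an identification set with probability at least $1-\delta$.*

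**Proof.** Let $f\ne g$ be members, and apply Lemma 3.2 to $f\oplus g$. We obtain members $f_P,g_P$ such that $f_P\oplus g_P$ is a term of type $(k,l)$. Permuting the variables of this term gives $\binom{k+l}k$ pairs of members whose sets of disagreement are nonempty and disjoint. An identification set meets each of these sets, so $\binom{k+l}k\le q$. Hence one sample separates $f$ from $g$ with probability at least $1/((n+1)q)$. The class has at most $2^q$ members, and a union bound over pairs gives the result. □

**3.3. MJ→M.** Let AlgMJ identify a projection closed class $C$ using justifying assignments and at most $t$ membership queries. We follow the loop of the MJ→ME transformation of Bshouty *et al.* (1994), which learns projections $f_P$ of the target with more and more free variables. We must decide whether $f_P=f$ without an equivalence query.

The next lemma reduces this to deciding whether certain members of $C$ are constant. Its argument is the one that Chistikov and Voronenko (2010) used for subcube identity queries. For a given $P$, let $\langle A,B\rangle$ denote the assignment that agrees with $A$ on $free(P)$ and with $B$ elsewhere.

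**Lemma 3.5.** *Let $f\in C$, let $Rel(f_P)=free(P)$, and let $T$ be a checking test for $f_P$. If $f\ne f_P$, then for some $A\in T$ the function $g_A(B)=f(\langle A,B\rangle)$ is a nonconstant member of $C$.*

**Proof.** Choose $B$ with $f(B)\ne f_P(B)$, and put $h(A)=f(\langle A,B\rangle)$. This is a projection of $f$ with $Rel(h)\subseteq Rel(f_P)$, and it differs from $f_P$ at $B$. It therefore differs from $f_P$ at some $A\in T$. For this $A$ we have $g_A(B)=h(A)\ne f_P(A)=g_A(P/B)$. Finally, $g_A$ is a projection of $f$, so it lies in $C$. □

A list $H$ of assignments *exposes* a nonconstant function if the function takes both values on $H$. The transformation uses one list in each round, and we specify the lists later. Steps (c) and (d) are the routine *ProjBitFlip* of Bshouty *et al.* (1994).

ToM(AlgMJ)

1. Let $P$ assign arbitrary values to all variables, and let $J=\emptyset$.

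2. Repeat:

   (a) Run AlgMJ on $f_P$ with the set $J$. Let $h$ be its output, and let $T$ be the checking test from Lemma 2.1.

   (b) Take a list $H$. Compare $f(\langle A,B\rangle)$ with $f(P/A)$ for all $A\in T$ and $B\in H$. If they are always equal, output $h$ and halt. Otherwise let $D=\langle A,B\rangle$ for a pair on which they differ.

   (c) Let $W$ be the set of variables assigned by $P$ on which $D$ disagrees with $P$. While some $X\in W$ has $f(D_{\neg X})=f(D)$, replace $D$ by $D_{\neg X}$ and remove $X$ from $W$.

   (d) For each $X\in W$, make $X$ free in $P$ and add $(X,D)$ to $J$.

**3.4. Correctness and complexity.**

**Lemma 3.6.** *If the lists have length at most $N$, where $N\ge1$, then* ToM *halts within $n+1$ rounds and makes $O(n(t+n)N+n^3)$ queries. In each round with $f_P\ne f$ there is a nonconstant member of $C$, determined before $H$ is chosen, such that the algorithm does not halt if $H$ exposes it.*

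**Proof.** We maintain the invariant that, for each free variable of $P$, the set $J$ holds an assignment that lies in $P$ and is justifying for that variable in $f$. Then $Rel(f_P)=free(P)$, the call in step (a) is legitimate, and $h=f_P$.

At the start of step (c) we have $f(D)\ne f(P/D)$. The step changes neither value, so $W$ is nonempty at its end. The final $D$ is justifying for every variable of $W$ and lies in the enlarged subcube. Thus the invariant is preserved and $free(P)$ grows.

A round makes at most $t+(t+2n)(N+1)+O(n^2)$ queries. For the last assertion, take the function $g_A$ of Lemma 3.5. If it takes both values on $H$, one of them differs from $f(P/A)$. □

**Theorem 3.7.** *Let $C$ be projection and permutation closed, and let* AlgMJ *identify $C$ using justifying assignments and at most $t$ membership queries. Given $\tau\ge\tau(C)$ and $0<\delta\le1/2$, one can identify $C$ with probability at least $1-\delta$ using*
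$$O\big(n^2(t+n)\,\tau\log(n/\delta)\big)$$
*membership queries alone. The running time is polynomial in $n$, $\tau$, $\log(1/\delta)$ and the running time of* AlgMJ. *If* AlgMJ *runs in polynomial time, the following are therefore equivalent:*

1. *$C$ is identifiable from membership queries in randomized polynomial time.*
2. *$C$ is identifiable from polynomially many membership queries by a randomized algorithm with unlimited time.*
3. *$\tau(C)$ is bounded by a polynomial in $n$.*

**Proof.** In each round, let $H$ consist of $\lceil(n+1)\tau\ln(2n/\delta)\rceil$ fresh samples from the level distribution. By Corollary 3.3, $H$ fails to expose a given nonconstant member of $C$ with probability at most $\delta/n$. An error requires halting in a round with $f_P\ne f$, and there are at most $n$ such rounds. Lemma 3.6 now gives the first assertion, and with it the implication from 3 to 1. Clearly 1 implies 2, and 2 implies 3 by Lemma 3.1. □

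**3.5. A deterministic version.** We now construct lists that expose every nonconstant member of a class at once.

A *rule* specifies a default bit for each index $i$ and each partial assignment $\pi$ to some of $X_1,\ldots,X_{i-1}$. Given a rule and a set $E\subseteq V_n$ of *exceptions*, we build an assignment $A^E$ as follows. Start with $\pi$ empty and process $X_1,\ldots,X_n$ in order. If $X_i\notin E$, give it the default bit for $(i,\pi)$. If $X_i\in E$, give it the opposite bit and record this value in $\pi$.

**Lemma 3.8.** *For every rule and every $g\not\equiv0$ there is a set $E$ such that $g(A^E)=1$, and such that fixing the variables outside $E$ as in $A^E$ turns $g$ into a term on $E$.*

**Proof.** Choose $E$ during the construction. Make $X_i$ an exception exactly when the values chosen so far, followed by the default bit, extend to no satisfying assignment. Then $g(A^E)=1$. Any other satisfying assignment that agreed with $A^E$ outside $E$ would first differ from it at an exception. It would have the default bit there, which is impossible. □

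**Theorem 3.9.** *Fix $r\ge1$, and let $C$ be a projection closed class with no term and no clause of type $(r,r)$. An algorithm that identifies $C$ using justifying assignments and $t$ membership queries can be converted into a deterministic algorithm that uses $O(n^{2r}(t+n))$ membership queries alone. The conversion preserves polynomial time.*

**Proof.** Let the default bit be $1$ until $r$ exceptions have been recorded, and $0$ afterwards. Let $H=\{A^E:|E|<2r\}$, so that $|H|\le(n+1)^{2r-1}$.

Apply Lemma 3.8 to a nonconstant $g\in C$. If $|E|\ge2r$, the resulting term has $r$ negated and at least $r$ unnegated variables. It then has a projection of type $(r,r)$, contrary to the hypothesis. So $g$ takes the value $1$ on $H$. The same argument for $\neg g$, using the absence of clauses, shows that $g$ takes the value $0$ on $H$. Use $H$ in every round of ToM and apply Lemma 3.6. □

Monotone classes satisfy the hypothesis with $r=1$, but so do classes that are not even unate. One example is the class of sums modulo 2 of a constant and of monotone read-once (AND, OR) formulas on disjoint sets of variables. A member with two relevant variables is monotone, the negation of a monotone function, or affine. Hence none is a term or clause of type $(1,1)$.

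Call a family of Boolean functions *hereditary* if it is closed under projections, renaming of variables, and addition or deletion of irrelevant variables. Its members on $V_n$ form a class for each $n$.

**Corollary 3.10.** *Let a hereditary family be identifiable in polynomial time using membership queries and justifying assignments. If, for some $r\ge1$, it contains neither a term nor a clause of type $(r,r)$, then it is identifiable in deterministic polynomial time from membership queries alone. Otherwise it requires $\Omega(2^n/\sqrt n)$ membership queries, even with randomization.*

**Proof.** The first case is Theorem 3.9. In the second case, taking $r=\lfloor n/2\rfloor$ gives $\tau\ge\binom{2r}r$ on $V_n$, and Lemma 3.1 applies. □

**3.6. Classes that are not permutation closed.** Here the problem is tied to the disambiguation of partial concept classes, studied by Alon *et al.* (2021). Our upper bound combines Lemma 3.8 with their method of counting shattered sets.

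For the lower bound we use their theorem on partial classes of VC dimension one. It gives a family $\mathcal P$ of partial assignments to $V_n$ with two properties:

- No two variables are assigned all four pairs of bits by members of $\mathcal P$.
- Every set of assignments meeting all the subcubes in $\mathcal P$ has size at least $n^{(\log n)^{1-o(1)}}$.

Let $d(C)$ be the largest $|S|$ such that $C$ contains all terms on $S$ or all clauses on $S$. Note that $d(C)\le\log_2\tau(C)$.

**Theorem 3.11.** *Every projection closed class satisfies*
$$M(C)\le(MJ(C)+n)\,n^{O(1+d(C)\log n)}.$$
*There are projection closed classes with $MJ(C)\le1$, $d(C)\le1$ and $\tau(C)\le n+1$ that require $n^{(\log n)^{1-o(1)}}$ membership queries, even with randomization.*

**Proof.** Identify a partial assignment with the term satisfied by exactly its extensions. For $\pi$ assigning only variables before $X_i$, let $\sigma_i(\pi)$ count the sets $S\subseteq\{X_i,\ldots,X_n\}$ such that all $2^{|S|}$ ways of extending $\pi$ to $S$ give terms in $C$. Clearly $\sigma_{i+1}(\pi)\le\sigma_i(\pi)$.

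Let $\pi_b$ extend $\pi$ by $X_i=b$. Then
$$\sigma_{i+1}(\pi_0)+\sigma_{i+1}(\pi_1)\le\sigma_i(\pi).$$
Indeed, a set $S$ counted on the left is counted on the right, by projection closure. If $S$ is counted twice on the left, then $S\cup\{X_i\}$ is also counted on the right.

Take as the default bit a value $b$ that maximizes $\sigma_{i+1}(\pi_b)$. During the construction of $A^E$ the count never increases, and each exception at least halves it. It starts at most at $(n+1)^{d(C)}$. If $g\in C$ is nonconstant and $E$ comes from Lemma 3.8, then the final $\pi$ is a term in $C$, so the count ends at $1$. Hence $|E|\le d(C)\log_2(n+1)$.

The assignments $A^E$ with $E$ this small thus include a satisfying assignment for each nonconstant member of $C$. Repeating the construction for the negations of the members gives falsifying assignments. Together these form a list of length $n^{O(1+d(C)\log n)}$ that exposes all nonconstant members. Lemma 3.6 gives the upper bound.

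For the lower bound, let $C$ consist of the constant $0$ and all projections of the terms in $\mathcal P$. Given justifying assignments, one query either determines a constant target or locates a satisfying assignment. In the latter case the term can be read off, so $MJ(C)\le1$. The first property of $\mathcal P$ gives $d(C)\le1$. It also gives $\tau(C)\le n+1$, because a set of binary vectors of length $m$ that shatters no two coordinates has at most $m+1$ members (Sauer 1972).

Consider an algorithm with success probability $2/3$, run on the target $0$. For each term in $\mathcal P$, it must query a satisfying assignment with probability at least $1/3$. Since $|\mathcal P|\le3^n$, the queries of some $O(n)$ runs meet all the subcubes in $\mathcal P$. The second property of $\mathcal P$ gives the bound. □

## 4. Learning from Checking Tests

We now prove a converse to Lemma 2.1. Permutation closure is not needed for it.

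**4.1. A covering lemma.** Call a subcube $Q$ *full* for $g$ if $Rel(g_Q)=free(Q)$. In particular, single points are full. Checking tests are useful on full subcubes, because there the condition on relevant variables holds automatically.

It is classical that a full subcube of positive dimension has a full facet (see Davies 1966). We need to cover the whole subcube, and for that facets do not suffice. For example, no full facet of $X_1\wedge X_2$ contains the assignment $(0,0)$.

**Lemma 4.1.** *Let $g$ be any Boolean function, and let $Q$ be a full subcube with $m\ge1$ free variables. Then $Q$ is the union of at most $2m$ full proper subcubes.*

**Proof.** Ignoring the assigned variables, we may suppose that $Q$ is the whole cube. Let $g_{X\leftarrow b}$ be the projection that sets $X$ to $b$, and let $R(X,b)=Rel(g_{X\leftarrow b})$.

Given an assignment $A$, choose $X$ to maximize $|R(X,A(X))|$, and put $R=R(X,A(X))$. Let $Q_A$ be the subcube through $A$ whose set of free variables is $R$. It is proper, since $X\notin R$. It is full, since $g_{Q_A}=g_{X\leftarrow A(X)}$. We show that $Q_A$ is determined by the pair $(X,A(X))$, which has only $2m$ possible values.

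The pair determines $R$ and the value of $X$. Let $Y$ be any other variable outside $R$. The function $g_{Q_A}$ is a projection of $g_{Y\leftarrow A(Y)}$, so $R\subseteq R(Y,A(Y))$. By the choice of $X$, these sets are equal. In particular, $X\notin R(Y,A(Y))$. But $X$ is relevant in $g$, so $X\in R(Y,1-A(Y))$. Thus $A(Y)$ is the unique bit $b$ with $X\notin R(Y,b)$. □

**Lemma 4.2.** *Let $C$ be projection closed, with $ct(C)\le q$ and $q\ge1$. For every $g\notin C$ there is a set of at most $2nq$ assignments on which no member of $C$ agrees with $g$.*

**Proof.** Let $Q$ be a minimal subcube with $g_Q\notin C$. It is full, since fixing an irrelevant variable would not change $g_Q$. No $h\in C$ agrees with $g$ on all of $Q$, because then $g_Q=h_Q\in C$. If $Q$ is a single point, we are done.

Otherwise, cover $Q$ by at most $2n$ full proper subcubes $Q_i$. By minimality, each $g_{Q_i}$ lies in $C$, and so has a checking test $T_i$ of size at most $q$. Take the assignments $Q_i/A$ for all $i$ and all $A\in T_i$.

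Suppose $h\in C$ agrees with $g$ on these assignments. Then $h_{Q_i}\in C$ agrees with $g_{Q_i}$ on $T_i$, and
$$Rel(h_{Q_i})\subseteq free(Q_i)=Rel(g_{Q_i}).$$
Therefore $h_{Q_i}=g_{Q_i}$ for every $i$. So $h$ agrees with $g$ on all of $Q$, a contradiction. □

**4.2. The characterization.** We feed Lemma 4.2 into the majority vote strategy of Moshkov (1983), Hegedüs (1995) and Hellerstein *et al.* (1996).

**Theorem 4.3.** *Let $C$ be projection closed, and let $q=\max(1,ct(C))$. Then*
$$ct(C)-2n\ \le\ MJ(C)\ \le\ 2n(n+1)\,q^2.$$
*In particular, $C$ is identifiable from justifying assignments and polynomially many membership queries if and only if it has checking tests of polynomial size.*

**Proof.** The first inequality is Lemma 2.1. For the second, let $J$ be the given set of justifying assignments, and let $R$ be the set of variables it mentions. The learner maintains the set $F$ of members of $C$ that are consistent with all answers so far and have $J$ as a set of justifying assignments.

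Every $h\in F$ has $Rel(h)=R$. It is therefore determined within $F$ by a list of $q$ labeled assignments. So initially $|F|\le2^{(n+1)q}$.

While $|F|\ge2$, let $g$ be the pointwise majority of $F$, with ties resolved as $0$. Then $Rel(g)\subseteq R$. There is a set of at most $2nq$ assignments on which at most one member of $F$ agrees with $g$:

- If $g\notin C$, use Lemma 4.2.
- If $g\in C$ and $Rel(g)=R$, use a smallest checking test for $g$.
- If some $X\in R$ is not relevant in $g$, use $A$ and $A_{\neg X}$, where $(X,A)\in J$.

Query this set. If all answers agree with $g$, only one candidate remains. If some answer disagrees with $g$, at least half of $F$ is eliminated. The target is thus identified within $(n+1)q$ rounds. □

**Corollary 4.4.** *With $C$ and $q$ as in Theorem 4.3, $C$ is identifiable using $O(n^3q^2)$ membership queries and at most $n+1$ equivalence queries with hypotheses in $C$. If $C$ is also permutation closed, then*
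$$\max\big(ct(C),\,\tau(C)-1\big)\ \le\ M(C)\ \le\ O\big(n^3q^2\,\tau(C)\big).$$

**Proof.** Run ToM with the learner of Theorem 4.3. For the first statement, obtain $D$ in step (b) from an equivalence query on $h$. This is the MJ→ME transformation.

For the second statement, the queries made by a membership query learner on a target form a checking test for it. Together with Lemma 3.1, this gives the lower bound.

For the upper bound, a member of $C$ is determined by its relevant variables and a labeled checking test. Hence $|C|\le2^{n+(n+1)q}$. By Corollary 3.3 and a union bound, some list of length $O(n^2q\,\tau(C))$ exposes every nonconstant member of $C$. Use this list in step (b), with a smallest checking test for $f_P$ as $T$. Each round then costs $O(n^2q^2\tau(C))$ queries. □

**4.3. The square cannot be removed.** It is easy to make learning quadratically harder than checking: hide one of $q$ numbers in each of $q$ blocks of assignments. The difficulty is closure under projections. A projection may cut out the evidence for every hidden number and leave about $q^2$ alternatives to be refuted. We arrange that any subcube small enough to do this meets only a constant number of blocks.

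**Theorem 4.5.** *For all sufficiently large $n$ and all integers $q$ with $n\le q\le2^{n/100}$, there is a projection closed class with $ct(C)\le28q$ and $MJ(C)\ge q(q-1)$.*

**Proof.** Choose subcubes $K_1,\ldots,K_q$, called *blocks*, by making each variable of each block $0$, $1$ or free, independently and uniformly. Independently label each assignment with the sign $+$, the sign $-$, or a uniform number in $\{1,\ldots,q\}$, each alternative having probability $1/3$. For each $S\subseteq V_n$ with $2^{|S|}\ge7n$, fix in advance a set $T_S$ of $7n$ assignments that are distinct on $S$.

With probability tending to $1$, the following four properties hold.

1. *The blocks are disjoint, and each has at least $n/4$ free variables.* Two blocks meet with probability $(7/9)^n$. With Hoeffding's inequality, the failure probability is at most $q^2(7/9)^n+qe^{-n/72}$.

2. *Every subcube with at least $n/6$ assigned variables meets at most $19$ blocks.* The failure probability is at most $3^n(q(2/3)^{n/6})^{20}\le2^{-n/10}$.

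3. *Every subcube with at least $n/12$ free variables has all $q$ numbers among its labels.* The failure probability is at most $3^nq\exp(-2^{n/12}/(3q))$.

4. *If $P\ne P'$ have the same set $S$ of free variables and $2^{|S|}\ge7n$, then $P/A$ and $P'/A$ carry opposite signs for some $A\in T_S$.* There are at most $5^n$ such pairs. The failure probability is at most $(5(7/9)^7)^n\le0.9^n$.

Fix such an outcome. For $v\in\{1,\ldots,q\}^q$, let $f_v(A)=1$ exactly when $A$ has label $+$, or $A$ lies in some $K_j$ and has label $v_j$. Let $C$ consist of all projections of the functions $f_v$.

*The lower bound on $MJ(C)$.* Apply property 4 with $S=V_n-\{X\}$ for each $X$. This gives a single set of justifying assignments that is valid for every $f_v$. An adversary supplies this set and keeps a set of candidates for each $v_j$.

If a query lies in $K_j$ and is labeled by a number, the adversary answers $0$ and discards that number. The exception is when the number is the last candidate for $v_j$, in which case it answers $1$. All other answers are independent of $v$. The functions $f_v$ are distinct by properties 1 and 3. So the learner must cause $q(q-1)$ candidates to be discarded, at most one per query.

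*The upper bound on $ct(C)$.* Let $g\in C$ and $S=Rel(g)$. If $2^{|S|}<7n$, one assignment for each setting of $S$ gives a checking test. Otherwise, by fixing irrelevant variables, write $g=(f_v)_P$ with $free(P)=S$. Put in the test the set $T_S$, and a justifying assignment and its flip for each variable of $S$. These are at most $9n$ assignments.

Suppose $g'\in C$ agrees with $g$ on them and $Rel(g')\subseteq S$. Then $Rel(g')=S$, so $g'=(f_{v'})_{P'}$ for some $v'$ and some $P'$ with $free(P')=S$. Property 4 forces $P'=P$. It remains to add assignments that force $f_v$ and $f_{v'}$ to agree on $P$. There are two cases.

- *$P$ assigns fewer than $n/6$ variables.* Each block $K_j$ that meets $P$ does so in a subcube with at least $n/12$ free variables. By property 3, this subcube has a point with label $v_j$. Add that point. Agreement there forces $v'_j=v_j$.

- *$P$ assigns at least $n/6$ variables.* For each of the at most $19$ blocks that meet $P$, add one point for each number that occurs as a label in the intersection. Both functions are constant on the points of a given block with a given number, and they agree on all points not of this kind.

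In either case $g'=g$, and the test has size at most $9n+19q\le28q$. □

## 5. Conclusions

For projection closed classes, the number of membership queries needed in the presence of justifying assignments is determined, up to a polynomial, by the size of checking tests. If the class is also permutation closed, the further cost of doing without justifying assignments is determined by its terms and clauses, and a generic transformation achieves this cost up to polynomial factors.

Two questions about running time remain. We do not know whether Theorem 3.7 can be derandomized in polynomial time for classes outside the scope of Theorem 3.9. We also do not know general conditions under which efficiently constructible checking tests give an efficient version of Theorem 4.3.
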